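# Sharp Bias Bounds for Spatial-Sign and Reweighted Canonical Correlation Analysis under Elliptical Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Qian, Liu and Feng (2025) estimate sparse canonical directions of an elliptical distribution from the spatial-sign covariance matrix. Their bound on the squared sine of the error contains a term $p^{-1/2}$ that does not decrease with the sample size. We show that under their assumptions it can be replaced by $\rho_2^2p^{-2}+p^{-4}$, where $\rho_2$ is the second canonical correlation. In the worst case, no choice of penalties or local maximizer gives a smaller order. In a one-factor model the bias stays bounded away from zero as $p$ grows.

We then consider every fixed, nonnegative, sign-symmetric weight that makes the cross-products bounded, combined with any continuous positive definite functionals for the two marginal covariances. Suppose the marginal eigenvalues lie in $[1,\kappa]$, with $4\le\kappa\le p$, and allow two canonical pairs whose correlations may be weak. Every such method has worst-case angular bias at least $c\kappa/p$, and the spatial sign attains this order. Finally, we show that two weights, one for each block, remove the bias exactly.

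*Keywords:* Canonical correlation analysis, Elliptical distributions, Fisher consistency, Lower bounds, Spatial sign

## 1 Introduction

Canonical correlation analysis (CCA) finds the most correlated linear combinations of two random vectors (Hotelling, 1936). When the dimension $p$ is large, the coefficient vectors are usually assumed to be sparse. For normal data, minimax rates and efficient algorithms were obtained by Gao et al. (2015, 2017).

Heavy tails call for a robust substitute for the sample covariance matrix. Affine equivariant scatter matrices give the correct canonical directions at elliptical laws (Taskinen et al., 2006), but they offer no robust alternative when $p>n$ (Tyler, 2010). Yoon et al. (2020) use Kendall's tau instead. Qian, Liu and Feng (2025) use the spatial-sign covariance matrix $S$ and call their method SSCCA. For canonical vectors of $\ell_1$ norm at most $\tau$, they prove that some local maximizer has squared sine error of order
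$$\tau^2\big\{\sqrt{(\log p)/n}+p^{-1/2}\big\}. \tag{1}$$
The second term appears because $S$ is not proportional to the scatter matrix $\Sigma$.

The relation between $S$ and $\Sigma$ has been studied mainly through eigenvalues. Dürre et al. (2016) give an integral representation. For bounded spectra, Li et al. (2022) give an expansion to order $1/p$; see also Elmerraji et al. (2026). That expansion already implies an angular bias of $O(1/p)$ when the spectrum is bounded and the gap is fixed. The account of SSCCA in Feng (2026, Section 6.9) works with the canonical directions of the sign matrix itself. In principal component analysis the question does not arise, since the spatial sign and other radial weights preserve eigenvectors (Raymaekers and Rousseeuw, 2019). We know of no earlier lower bound for canonical directions that covers all penalties or all weights.

In this article we determine how far the second term of (1) can be reduced.

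1. **For SSCCA**, with a fixed gap, the worst-case angular bias has order $\rho_2/r+1/r^2$ once the effective rank $r$ of $\Sigma$ exceeds a constant. We find the sharp constant of the first term, and we show that tuning cannot improve the order.
2. **For any one fixed robust weight**, the worst-case bias is at least of the order attained by the spatial sign, even if the marginal covariances are known. This is our main result. The worst case is taken over laws with at most two canonical pairs, with no sparsity constraint and no lower bound on the correlations.
3. **With two weights** the population bias is zero. A semidefinite estimator then attains (1) without the term $p^{-1/2}$, provided the marginal scatter matrices have bounded diagonals and eigenvalues bounded below.

Sections 2, 3 and 4 treat these three questions in turn. Section 5 concludes, and the Appendix contains the proofs.

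## 2 The bias of spatial-sign based sparse canonical correlation analysis

Let $X=(X_1^\top,X_2^\top)^\top=\mu+\xi\Sigma^{1/2}U$. Here $X_j\in\mathbb R^{p_j}$, $p_j\ge2$, $p=p_1+p_2$ and $\Sigma\succ0$. The vector $U$ is uniform on the unit sphere, and $\xi>0$ is independent of $U$. In population quantities we take $\mu=0$.

The blocks of a symmetric matrix $M$ are written $M_1,M_{12},M_2$. We use $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_1$, $\|\cdot\|_\infty$ for entrywise norms. Constants $c,C$, and those in $O(\cdot)$ and $\asymp$, are absolute unless stated otherwise.

A *leading pair* of $M$ maximizes $w_1^\top M_{12}w_2$ subject to $w_j^\top M_jw_j=1$. Let $\rho_1>\rho_2$ be the two largest canonical correlations of $\Sigma$, let $\gamma=\rho_1-\rho_2$, and let $(w_1^*,w_2^*)$ be a leading pair of $\Sigma$. Our loss is
$$\mathcal L(w)=\max_{j=1,2}\ \sin\angle\big(\Sigma_j^{1/2}w_j,\ \Sigma_j^{1/2}w_j^*\big),$$
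with $\mathcal L=1$ if some $w_j=0$. For bounded condition numbers it is equivalent to the sine of the Euclidean angle used in (1).

Let $S=\mathbb E(XX^\top/\|X\|^2)$, and let $\hat S$ be its sample version centered at the spatial median. SSCCA solves
$$\text{maximize }\ w_1^\top H_{12}w_2-\lambda_1\|w_1\|_1-\lambda_2\|w_2\|_1\quad\text{subject to }\ w_j^\top H_jw_j\le1, \tag{2}$$
with $H=p\hat S$. We begin with the population directions. Put
$$r=\operatorname{tr}\Sigma/\|\Sigma\|,\qquad \omega=\max_j\{\lambda_{\max}(\Sigma_j)-\lambda_{\min}(\Sigma_j)\}.$$

**Theorem 1.** *Every leading pair $\bar w$ of $S$ satisfies*
$$\mathcal L(\bar w)\le\frac{(1-\rho_1^2)\rho_2}{\gamma}\,\frac{\omega}{\operatorname{tr}\Sigma}+C\Big(\frac{\rho_1}{\gamma r}\Big)^2 .$$
*For any $\Sigma_1=\Sigma_2$ and $0\le\rho_2<\rho_1<1$, there is a $\Sigma_{12}$ for which $\mathcal L(\bar w)$ equals the first term up to $O\{\rho_1^2/(\gamma r)^2\}$.*

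No bound on the condition number is needed. With a single canonical pair, the first-order bias of $S$ cancels from the directions. To compare with (1), we use the assumptions of Qian et al. (2025).

**Assumption 1** (Bounded spectrum). The eigenvalues of $\Sigma$ lie in $[\kappa^{-1/2},\kappa^{1/2}]$.

**Assumption 2** (Sparsity). $\max_j\|w_j^*\|_1\le\tau$.

**Corollary 1.** *Let Assumptions 1 and 2 hold, and suppose $\|p\hat S-pS\|_\infty\le\epsilon$ with $\epsilon>0$. There are constants $C_1,C_2$, depending only on $\kappa$ and $\gamma$, such that (2) with $\lambda_1=\lambda_2=C_1\tau\epsilon$ has a local maximizer with*
$$\mathcal L^2(\hat w)\le C_2\big(\tau^2\epsilon+\rho_2^2p^{-2}+p^{-4}\big).$$

Under the radial conditions of Qian et al., Lemma 7 of Lu and Feng (2025) gives $\epsilon$ of order $\sqrt{(\log p)/n}$ with high probability. So the consistency requirement $\tau^2/\sqrt p\to0$ in (1) can be weakened to $p\to\infty$.

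A penalty also moves the solution, so one might hope to offset the bias by tuning. The next example rules this out. Let $p_1=p_2$, $0\le\sigma\le1$ and $0\le\rho_2\le1/4$. Define
$$\ell=(1,0,\sigma,\dots,\sigma)^\top,\qquad w^*=\frac{(1,1,0,\dots,0)^\top}{\sqrt3},\qquad w'=\frac{(1,-2,0,\dots,0)^\top}{\sqrt6},$$
$$\Sigma_1=\Sigma_2=A=I+\ell\ell^\top,\qquad \Sigma_{12}=A\big(\tfrac12w^*w^{*\top}-\rho_2w'w'^\top\big)A. \tag{3}$$
The vectors $w^*,w'$ are $A$-orthonormal. Hence the canonical correlations are $1/2$ and $\rho_2$, and $(w^*,w^*)$ is the leading pair. The diagonal entries of $\Sigma$ lie in $[1,2]$, and $1/r\asymp\sigma^2+1/p$.

**Theorem 2.** *In model (3), let $r$ exceed an absolute constant. Let $H\succeq0$ and $\lambda_1,\lambda_2\ge0$ be arbitrary. Every local maximizer $w$ of (2) with $w_1,w_2\ne0$ satisfies*
$$\mathcal L(w)\ge c\Big(\frac{\rho_2}{r}+\frac1{r^2}\Big)-C\,t(w)^2\|H-pS\|_\infty,$$
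*where $t(w)=\max_j\|w_j\|_1/(w_j^\top Aw_j)^{1/2}\le\sqrt p$.*

The statement is deterministic, so it covers penalties chosen from the data. For normal data and fixed $p$, we have $\hat S\to S$ almost surely (Dürre et al., 2014). The last term then vanishes uniformly in $w$. With $\sigma=0$, Assumptions 1 and 2 hold with absolute constants, and so neither dimension term in Corollary 1 can be improved.

With $\sigma$ a small positive constant, the bias does not vanish as $p\to\infty$. This also applies when $p\gg n$. If the center is known, the coordinates of $\sqrt p\,X/\|X\|$ are uniformly sub-Gaussian, because $\Sigma\succeq I/2$. Bernstein's inequality gives $\|p\hat S-pS\|_\infty=O_P(\sqrt{(\log p)/n})$ for $\log p\le n$. Hence every local maximizer with $t(w)^2\sqrt{(\log p)/n}\to0$ is inconsistent in the loss $\mathcal L$.

## 3 A lower bound for every fixed robust weight

The spatial sign gives an observation $x$ the weight $\|x\|^{-2}$. We now ask whether another weight does better.

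**Assumption 3** (Robust weight). The function $g:\mathbb R^p\to[0,\infty)$ is measurable, is not almost everywhere zero, and satisfies $g(-x_1,x_2)=g(x_1,x_2)$. Moreover $\|x\|^2g(x)\le\bar g(x/\|x\|)$ for some integrable function $\bar g$ on the sphere.

This includes the spatial sign, signs based on any $\ell_q$ norm, and the blockwise sign $g=(\|x_1\|\|x_2\|)^{-1}$. It also includes Huber, trimming and redescending weights with fixed cutoffs. No smoothness or rotation invariance is required.

A *weighted method* returns a leading pair of $(M_1,M_{12},M_2)$, where
$$M_{12}=\mathbb E\{g(X)X_1X_2^\top\}$$
and $g$ satisfies Assumption 3. The matrices $M_1,M_2\succ0$ may be any functionals of the law of $X$ that are continuous in $\Sigma$ for each radial law. They may be weighted or shrunken covariances, or the true $\Sigma_1,\Sigma_2$.

Let $\mathcal P_\kappa$ be the class of centered elliptical laws with
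$$I\preceq\Sigma_j\preceq\kappa I,\qquad \operatorname{rank}\Sigma_{12}\le2,\qquad \rho_1>0,\qquad\rho_2\le\rho_1/2.$$

**Theorem 3.** *Let $4\le\kappa\le p$. For every weighted method there is a law in $\mathcal P_\kappa$ at which each of its leading pairs satisfies*
$$\mathcal L\ge c\,\kappa/p .$$
*This law can be taken to be a normal scale mixture with a bounded mixing variable. It can be taken to be normal if $g$ is homogeneous of degree $-2$. The spatial sign satisfies $\mathcal L\le C\kappa/p$ throughout $\mathcal P_\kappa$.*

Thus the minimax bias of weighted methods has order $\kappa/p$, and the matrix chosen by Qian et al. attains it. No weighted method is Fisher consistent. When $\kappa\asymp p$, none has worst-case bias tending to zero. The constant weight has no bias, but it violates the growth condition in Assumption 3.

The laws produced by the proof may have weak correlations and dense canonical vectors. The theorem does not cover weights that depend on the unknown law, such as that of Tyler (1987). Nor does it cover nonlinear corrections of the cross block, such as the eigenvalue inversion of Dürre et al. (2016).

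## 4 Removing the bias with two weights

A linear regression is unchanged by a weight that depends only on the regressors. CCA consists of two regressions, a view used for robust estimation by Branco et al. (2005). We give each regression its own spatial sign. Define
$$P=\operatorname{diag}(P_1,P_2),\qquad P_j=p_j\,\mathbb E\frac{X_jX_j^\top}{\|X_j\|^2},\qquad
Q=\begin{pmatrix}0&p_1\mathbb E\frac{X_1X_2^\top}{\|X_1\|^2}\\ p_2\mathbb E\frac{X_2X_1^\top}{\|X_2\|^2}&0\end{pmatrix}.$$
The matrix $Q$ is in general not symmetric. Write $\Delta=\operatorname{diag}(\Sigma_1,\Sigma_2)$.

**Proposition 1.** *Let $p_1,p_2\ge3$. Then $P^{-1}Q=\Delta^{-1}(\Sigma-\Delta)$, so the equation $Qw=\rho Pw$ gives exactly the canonical correlations and directions of $\Sigma$. If $\operatorname{rank}\Sigma_{12}=1$, the single matrix $\mathbb E(XX^\top/\|X_1\|^2)$ already has the correct leading directions.*

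So Theorem 3 fails if a second weight is allowed, and it also fails if the second canonical pair is excluded.

**Assumption 4** (Bounded diagonal). We have $p_1,p_2\ge5$, and $\Sigma$ is scaled so that $\Sigma_j\succeq I$ and all its diagonal entries are at most $\Lambda$.

The largest eigenvalue may be of order $p$. Model (3) satisfies Assumption 4 with $\Lambda=2$ whenever $p\ge10$.

To estimate the directions from $n$ independent observations, form $\lfloor n/2\rfloor$ disjoint differences. Estimate each entry of $P$ and $Q$ from these by the median of $\lceil8\log(p^2/\alpha)\rceil$ block means. Put $\epsilon=C_0\Lambda\sqrt{\log(p/\alpha)/n}$, where $C_0$ is a large absolute constant. Let $N(B)=\sum_k\max_l|B_{lk}|$.

Find the largest $\hat\varrho\in\{0,\epsilon,2\epsilon,\dots\}\cap[0,1]$ for which some $\hat W\succeq0$ satisfies
$$\|\hat W\|_1\le4\tau^2,\qquad \operatorname{tr}(\hat P\hat W)\ge\frac1{18\Lambda^3},\qquad N\{(\hat Q-\hat\varrho\hat P)\hat W\}\le12\Lambda\tau^2\epsilon. \tag{4}$$
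Return $\hat w=\hat W^{1/2}z$, where $z$ is a leading unit eigenvector of $\hat W^{1/2}\hat P\hat W^{1/2}$. Return $0$ if (4) is never feasible. Each problem (4) is semidefinite. It combines the lifting of d'Aspremont et al. (2007) with a constraint of the type introduced by Candès and Tao (2007).

**Theorem 4.** *Under Assumptions 2 and 4, for any center and any radial law, with probability at least $1-\alpha$,*
$$\mathcal L^2(\hat w)\le C_\Lambda\frac{\tau^2}{\gamma}\sqrt{\frac{\log(p/\alpha)}{n}},$$
*where $C_\Lambda$ depends only on $\Lambda$.*

Rates with no dimension term are also available from Kendall's tau (Yoon et al., 2020). Theorem 4 shows that spatial signs achieve one too, including in the factor model where SSCCA fails.

## 5 Conclusion

Under the assumptions of Qian et al., the sharp form of the dimension term in (1) is $\rho_2^2p^{-2}+p^{-4}$. Without a bounded spectrum, the effective rank takes the place of $p$ in the population bias. Over $\mathcal P_\kappa$, no single fixed robust weight improves on the order of the spatial sign, while two weights remove the bias.

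We have not tried to optimize the sampling term $\tau^2\sqrt{(\log p)/n}$. It remains open whether Theorem 3 holds with $\rho_1$ bounded away from zero when all three blocks use the same weight. Theorem 2 settles that case for the spatial sign.

## 6 Appendix

Throughout, let $K=\Sigma_1^{-1/2}\Sigma_{12}\Sigma_2^{-1/2}$ and $R=\Delta^{-1/2}\Sigma\Delta^{-1/2}$. Then $\|R-I\|=\rho_1$, and
$$(R\Delta R)_1=\Sigma_1+K\Sigma_2K^\top,\qquad (R\Delta R)_{12}=\Sigma_1K+K\Sigma_2. \tag{5}$$

Expectations of functions of $X/\|X\|$ may be computed with $X\sim N(0,\Sigma)$. In dimension at least three, the formula $\|x\|^{-2}=\frac12\int_0^\infty e^{-s\|x\|^2/2}ds$ gives
$$S=c_\Sigma\,\mathbb E\,\Sigma_s,\qquad \Sigma_s=\Sigma(I+s\Sigma)^{-1}. \tag{6}$$
Here $D(s)=\det(I+s\Sigma)^{-1/2}$, $c_\Sigma=\frac12\int_0^\infty D$, and $s$ is a random variable with density $D/(2c_\Sigma)$. This is the representation of Dürre et al. (2016, Proposition 3). The matrix $\tilde S=c_\Sigma^{-1}\Delta^{-1/2}S\Delta^{-1/2}$ and the number $c_\Sigma\operatorname{tr}\Sigma$ do not change when $\Sigma$ is rescaled.

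**Lemma 1.** *Let $\|\Sigma\|=1$, $r\ge10$ and $m_k=\mathbb Es^k$. Then $c_\Sigma\operatorname{tr}\Sigma\asymp1$, and*
$$m_1=2/r+O(r^{-2}),\qquad m_2=O(r^{-2}),\qquad m_2-m_1^2\ge1/(3r^2).$$
*Moreover $\tilde S=R-m_1R\Delta R+E$, where*
$$E=m_2R\Delta R\Delta R+O(r^{-3}),\qquad E_{12}=O(\rho_1r^{-2}).$$

*Proof.* For $0\le\lambda\le1$ we have $\lambda\log(1+s)\le\log(1+s\lambda)\le s\lambda$. Hence $e^{-rs/2}\le D(s)\le(1+s)^{-r/2}$. This gives $1/r\le c_\Sigma\le1/(r-2)$, and $m_k=O(r^{-k})$ for $k\le3$. The density of $s$ is at most $r/2$, so its variance is at least $1/(3r^2)$.

Since $D'=-\frac12D\operatorname{tr}\Sigma_s$, integration by parts gives $\mathbb E(s\operatorname{tr}\Sigma_s)=2$. The bounds $r(1-s)\le\operatorname{tr}\Sigma_s\le r$ then give the claim for $m_1$.

The identity $\Sigma_s=\Sigma-s\Sigma^2+s^2\Sigma\Sigma_s\Sigma$ gives the expansion with
$$E=\mathbb E\big(s^2R\Delta^{1/2}\Sigma_s\Delta^{1/2}R\big).$$
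The first estimate of $E$ follows from $\|\Sigma_s-\Sigma\|\le s$. For the second, put $\Delta_s=\Delta(I+s\Delta)^{-1}$. The matrix
$$\Sigma_s-\Delta_s=(I+s\Sigma)^{-1}(\Sigma-\Delta)(I+s\Delta)^{-1}$$
has norm at most $\rho_1$. So $R\Delta^{1/2}\Sigma_s\Delta^{1/2}R$ is within $O(\rho_1)$ of the block diagonal matrix $\Delta^{1/2}\Delta_s\Delta^{1/2}$. ∎

The next lemma is the key step for Theorem 3. It says that a weighted method that is accurate at all weak correlations must weight all directions almost equally.

Let $Z=(Z_1,Z_2)$ be standard normal, and let $G=G(Z)\ge0$ satisfy $0<\mathbb E(G\|Z\|^4)<\infty$. Define
$$T[K]=\mathbb E\{G\,(Z_1^\top KZ_2)Z_1Z_2^\top\},\qquad T(a,b)=\mathbb E\{G\,(a^\top Z_1)^2(b^\top Z_2)^2\}.$$
Call $K$ *admissible* if $K=uv^\top+\theta u'v'^\top$, where $(u,u')$ and $(v,v')$ are orthonormal pairs and $|\theta|\le1/2$.

**Lemma 2.** *Let $A_1,A_2\succ0$, and let $\delta$ be smaller than an absolute constant. Suppose that for every admissible $K$, some leading pair $(a,b)$ of $(A_1,T[K],A_2)$ has $\sin\angle(a,u)\le\delta$ and $\sin\angle(b,v)\le\delta$. Then, over unit vectors $a,b$,*
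$$\max T(a,b)\le(1+C\delta)\min T(a,b).$$

*Proof.* Rescale so that $\max T(a,b)=\|A_1\|=\|A_2\|=1$. Let $e_j$ be a leading unit eigenvector of $A_j$. By the Cauchy–Schwarz inequality, $\|T[K]\|\le3/2$. At a leading pair, $T[K]b$ is parallel to $A_1a$. In terms of the exterior product, this gives
$$T[K]v\wedge A_1u=O(\delta). \tag{7}$$
The same holds with the two blocks exchanged.

*Step 1: $T$ is almost a product.* Let $B_v=\mathbb E\{G(v^\top Z_2)^2Z_1Z_1^\top\}$ and $B=B_v-T(e_1,v)A_1$. Then $B$ is symmetric and $e_1^\top Be_1=0$. With $\theta=0$, (7) says that $Bu\wedge A_1u=O(\delta)$ for all unit $u$. The choice $u=e_1$ gives $Be_1=O(\delta)$. Polarization gives
$$Bu\wedge e_1+Be_1\wedge A_1u=O(\delta).$$
Hence both $Bu\wedge e_1$ and $e_1^\top Bu$ are $O(\delta)$, and so $\|B\|=O(\delta)$. Applying this in each block gives, for unit $a,b$,
$$T(a,b)=T(e_1,e_2)(a^\top A_1a)(b^\top A_2b)+O(\delta).$$
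Maximizing over $a,b$ shows that $T(e_1,e_2)=1+O(\delta)$. Polarizing in $a$ and in $b$ yields
$$T[K]=A_1KA_2+O(\delta)\quad\text{for admissible }K. \tag{8}$$
It remains to prove that $o_j:=1-\lambda_{\min}(A_j)$ is $O(\delta)$ for $j=1,2$.

*Step 2: the second pair.* With $\theta=1/2$, (7) and (8) give
$$(v'^\top A_2v)\,A_1u'\wedge A_1u=O(\delta).$$
Let $\sigma_j$ be the second largest eigenvalue of $A_j$. Take $u,u'$ to be the two leading eigenvectors of $A_1$. Take $v,v'$ to be the normalized sum and difference of the extreme eigenvectors of $A_2$. This gives $\sigma_1o_2=O(\delta)$, and likewise $\sigma_2o_1=O(\delta)$.

Note that $\sigma_j\ge1-o_j$. If $\sigma_1\ge1/2$, then $o_2=O(\delta)$, so $\sigma_2\ge1/2$ and $o_1=O(\delta)$, as required. The case $\sigma_2\ge1/2$ is the same. Otherwise $o_1,o_2\ge1/2$, and hence $\sigma_1,\sigma_2=O(\delta)$.

*Step 3: the last case is impossible.* Choose a unit vector $n_1\perp e_1$, and put
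$$u=(e_1+2n_1)/\sqrt5,\qquad u'=(2e_1-n_1)/\sqrt5.$$
Define $v,v'$ from $e_2$ in the same way. By (8), $e_1^\top T[K]e_2=(1+4\theta)/5+O(\delta)$. By continuity it vanishes at some $\theta\in[-1/2,0]$.

For that $\theta$, put $J=A_1^{-1/2}T[K]A_2^{-1/2}$, so that $e_1^\top Je_2=0$. We have $J\ne0$, because $\operatorname{tr}(K^\top T[K])=\mathbb E\{G(Z_1^\top KZ_2)^2\}>0$.

Let $(a,b)$ be the leading pair in the hypothesis. Then $A_1^{1/2}a$ and $A_2^{1/2}b$ are leading singular vectors of $J$. Since $|e_1^\top a|\ge\|a\|/3$ and $\sigma_1=O(\delta)$, the first is within $O(\sqrt\delta)$ of $\pm e_1$. Likewise the second is within $O(\sqrt\delta)$ of $\pm e_2$. Thus $\|J\|\le C\sqrt\delta\,\|J\|$, which is a contradiction. ∎

### Proof of Theorem 1

Scale so that $\|\Sigma\|=1$, and put $\Gamma=\rho_1/\gamma\ge1$. Both claims are trivial unless $\Gamma/r$ is smaller than an absolute constant, so assume that it is.

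Let $u,v$ be the leading singular vectors of $K$. Let $(a,b)$ be a leading pair of $\tilde S$, with value $\bar\rho$. Lemma 1 and (5) give $\tilde S_j=I+O(1/r)$ and $\tilde S_{12}=K+O(\rho_1/r)$. By the inequalities of Weyl and Wedin, $\bar\rho=\rho_1+O(\rho_1/r)$ and, after a common change of sign,
$$\|a-u\|+\|b-v\|=O(\Gamma/r). \tag{9}$$
The equation $\tilde S_{12}b=\bar\rho\tilde S_1a$ now gives
$$\begin{aligned}Kb-\bar\rho a&=m_1\{(\Sigma_1K+K\Sigma_2)b-\bar\rho(\Sigma_1+K\Sigma_2K^\top)a\}+O(\rho_1/r^2)\\&=\tfrac2r(1-\rho_1^2)K\Sigma_2v+O(\rho_1\Gamma/r^2).\end{aligned}$$
In the second line we replaced $(a,b,\bar\rho)$ by $(u,v,\rho_1)$, and the two terms $\rho_1\Sigma_1u$ cancelled.

Let $K'=K-\rho_1uv^\top$, which has norm $\rho_2$. Let $a',x_1$ be the projections of $a,\Sigma_1u$ onto $u^\perp$. Let $b',x_2$ be the projections of $b,\Sigma_2v$ onto $v^\perp$. Projecting the last display and its analogue for the second block gives, up to errors $O(\rho_1\Gamma/r^2)$,
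$$K'b'-\rho_1a'=\tfrac2r(1-\rho_1^2)K'x_2,\qquad K'^\top a'-\rho_1b'=\tfrac2r(1-\rho_1^2)K'^\top x_1. \tag{10}$$
Subtracting a multiple of $I$ from $\Sigma_j$ does not change $x_j$, so $\|x_j\|\le\omega/2$. Therefore
$$\gamma\max(\|a'\|,\|b'\|)\le(1-\rho_1^2)\rho_2\,\omega/r+O(\rho_1\Gamma/r^2).$$
Since $\|a\|$ and $\|b\|$ are $1+O(1/r)$, the upper bound follows.

For equality, let $u,u'$ be the normalized sum and difference of the extreme eigenvectors of $\Sigma_1=\Sigma_2$. Take $K=\rho_1uu^\top+\rho_2u'u'^\top$. Then $x_1=x_2=\omega u'/2$. Solving (10) shows that $a'$ and $b'$ both equal $-(1-\rho_1^2)\rho_2\omega u'/(\gamma r)+O(\Gamma^2/r^2)$. ∎

### Proof of Corollary 1

Constants here depend on $\kappa$ and $\gamma$. We may assume that $p$ is large and $\tau^2\epsilon$ is small, since otherwise the local maximizer $0$ satisfies the bound.

Let $M=pS$, with leading pair $\bar w$ and value $\bar\rho$. By Lemma 1, $M_j$ is comparable to $\Sigma_j$, and $M$ has gap at least $\gamma/2$. By (9),
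$$\|\bar w_j\|_1\le C(\tau+p^{-1/2})\le\bar\tau:=C'\tau.$$
We now apply the localization argument of Qian et al. to $M$ in place of $\Sigma$.

Put $\eta=\bar\tau^2\epsilon$ and $\lambda_j=12\bar\tau\epsilon$. Let $\hat w$ maximize (2) under the extra constraint $\|w_1\|_1+\|w_2\|_1\le4\bar\tau$. The feasible point $\bar w/\sqrt{1+\eta}$ has objective at least $\bar\rho-26\eta$. Every feasible point satisfies
$$w_j^\top M_jw_j\le1+16\eta,\qquad w_1^\top H_{12}w_2\le w_1^\top M_{12}w_2+4\eta\le\bar\rho+20\eta.$$
Where the extra constraint is active, the objective is therefore at most $\bar\rho-28\eta$. So it is inactive at $\hat w$, and $\hat w$ is a local maximizer of (2). The correlation of $\hat w$ under $M$ is at least $\bar\rho-46\eta$.

Expand the normalized $\hat w_j$ in the canonical bases of $M$, and use $xy\le(x^2+y^2)/2$ termwise. This bounds the squared sines between $\hat w_j$ and $\bar w_j$, in the metrics $M_j$, by $C\eta/\gamma$. Theorem 1 and the triangle inequality complete the proof. ∎

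### Proof of Theorem 2

*Step 1: a population minor is positive.* Put $\rho=1/2$, $u=A^{1/2}w^*$ and $u'=A^{1/2}w'$. Then $K=\rho uu^\top-\rho_2u'u'^\top$. Since $A^2=I+(1+\|A\|)\ell\ell^\top$,
$$u^\top Au=1+\|A\|/3,\qquad u'^\top Au=\|A\|/\sqrt{18}.$$
In this step only, rescale so that $\|\Sigma\|=1$. Then $a_0=u^\top\Sigma_1u$ and $b_0=u'^\top\Sigma_1u$ lie in $[c,1]$. For symmetric $M$, define
$$\Phi(M)=(u'^\top M_{12}u)(u^\top M_1u)-(u'^\top M_1u)(u^\top M_{12}u).$$
We have $\Phi(R+B)=\Phi'(B)+\Phi(B)$, where $\Phi'(B)=u'^\top B_{12}u-\rho u'^\top B_1u$. The matrix $R$ maps $(u',0)$ to $(u',-\rho_2u')$, and it maps $(-\rho u,u)$ to $(0,(1-\rho^2)u)$. Hence
$$\Phi'(RBR)=(1-\rho^2)(u'^\top B_{12}u-\rho_2u'^\top B_2u).$$
Together with (5), this gives
$$\begin{aligned}\Phi'(R\Delta R)&=-(1-\rho^2)\rho_2b_0,\\ \Phi'(R\Delta R\Delta R)&=(1-\rho^2)\rho a_0b_0+O(\rho_2),\\ \Phi(R\Delta R)&=-(1-\rho^2)\rho a_0b_0+O(\rho_2).\end{aligned}$$
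By Lemma 1, for large $r$,
$$\Phi(\tilde S)=(1-\rho^2)b_0\{m_1\rho_2+\rho a_0(m_2-m_1^2)\}+O(\rho_2r^{-2}+r^{-3})\ge c\,(\rho_2/r+r^{-2}). \tag{11}$$

*Step 2: at a nearby local maximizer the minor is not positive.* With $w_2$ fixed, (2) is a concave problem in $w_1$, and $0$ is strictly feasible. Hence
$$H_{12}w_2=\lambda_1z+\nu H_1w_1,\qquad \nu\ge0,\quad z\in\partial\|w_1\|_1. \tag{12}$$
This form is preserved, with new multipliers $\lambda_1,\nu\ge0$, when $w_1$ and $w_2$ are multiplied by positive numbers. So assume $w_j^\top Aw_j=1$. Multiplying (12) by $w_1$ gives
$$w_1^\top H_{12}w_2\ge\nu\,w_1^\top H_1w_1\ge0. \tag{13}$$

Put $\eta=\mathcal L(w)+t(w)^2\|H-pS\|_\infty$. We may assume that $\eta$ is smaller than an absolute constant. Recall that $pS=pc_\Sigma\Delta^{1/2}\tilde S\Delta^{1/2}$, where $pc_\Sigma\asymp1$ and $\tilde S=R+O(1/r)$.

Each $w_j$ is within $O(\eta)$ of $\pm w^*$ in the $A$-norm. By (13) the two signs agree, and we may take both to be positive. Since $A\succeq I$, the first two coordinates of $w_1$ are then positive. Hence $f^\top z=0$ for
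$$f=(1,-1,0,\dots,0)^\top=w^*/\sqrt3+\sqrt{8/3}\,w'.$$
Multiplying (12) by $f$ gives $f^\top H_{12}w_2=\nu f^\top H_1w_1$. Also
$$f^\top H_1w_1=pc_\Sigma/\sqrt3+O(\eta+1/r)>0.$$
With (13), we obtain
$$(f^\top H_{12}w_2)(w_1^\top H_1w_1)-(f^\top H_1w_1)(w_1^\top H_{12}w_2)\le0.$$
Replacing $H$ by $pS$ and $w_j$ by $w^*$ changes each factor by $O(\eta)$. Here we use $t(w)\ge1/\sqrt2$, so that $\|f\|_1\le Ct(w)$. After the replacement, the left side equals $(pc_\Sigma)^2\sqrt{8/3}\,\Phi(\tilde S)$. Thus $\Phi(\tilde S)\le C\eta$, and (11) proves the theorem. ∎

### Proof of Theorem 3

On $\mathcal P_\kappa$ we have $\rho_1/\gamma\le2$, $\omega\le\kappa$, $\operatorname{tr}\Sigma\ge p$ and $1/r\le2\kappa/p$. The upper bound therefore follows from Theorem 1.

For the lower bound, let $X=\sqrt W\,Y$ with $Y\sim N(0,\Sigma)$, where $\log W$ is uniform on $[0,L]$ and independent of $Y$. Suppose that for all $L>0$ and all $\Sigma$ allowed in $\mathcal P_\kappa$, some leading pair of the method has loss at most $\delta$. We show that $\delta\ge c\kappa/p$. We may assume that $\delta$ is small enough for Lemma 2.

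*Step 1: weak correlations.* We have
$$M_{12}=L^{-1}\mathbb E\{g_L(Y)Y_1Y_2^\top\},\qquad g_L(y)=\int_1^{e^L}g(\sqrt w\,y)\,dw.$$
Fix $\Delta$ with $I\preceq\Delta\preceq\kappa I$, and fix an admissible $K$. Take $\Sigma_{12}=\varepsilon\Sigma_1^{1/2}K\Sigma_2^{1/2}$. At $\varepsilon=0$, the symmetry of $g$ gives $M_{12}=0$, and the log density of $\Delta^{-1/2}Y$ has $\varepsilon$-derivative $z_1^\top Kz_2$. Assumption 3 justifies differentiation under the integral. Hence
$$L\,\Sigma_1^{-1/2}M_{12}\Sigma_2^{-1/2}=\varepsilon T[K]+o(\varepsilon),\qquad\text{with }G=g_L(\Delta^{1/2}Z).$$

By continuity, $\Sigma_j^{-1/2}M_j\Sigma_j^{-1/2}$ tends to a matrix $A_j\succ0$ that does not depend on $K$. Subsequential limits of maximizers are maximizers of the limiting problem, so the hypothesis of Lemma 2 holds. With $\delta'=C\delta$, we obtain
$$T(a,b)\le(1+\delta')\,T(\tilde a,\tilde b) \tag{14}$$
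for all unit vectors $a,b,\tilde a,\tilde b$, all such $\Delta$, and all $L$.

*Step 2: averaging.* The inequalities (14) are linear in $g$. As a family they are preserved when $g(x_1,x_2)$ is replaced by $g(O_1x_1,O_2x_2)$ with $O_1,O_2$ orthogonal. After averaging over $O_1,O_2$, we may assume in (14) that $g(x)=\phi(\|x_1\|^2,\|x_2\|^2)$. Assumption 3 still holds.

*Step 3: two identities.* Take $\Sigma_j=\operatorname{diag}(h,1,\dots,1)$ with $\kappa/2\le h\le\kappa$. Write $Z_{ji}$ for the coordinates of $Z_j$, and put $q_j=hZ_{j1}^2+\sum_{i\ge2}Z_{ji}^2$. For $i,k\in\{1,2\}$, define
$$b_{ik}(h,w)=w\,\mathbb E\{\phi(wq_1,wq_2)Z_{1i}^2Z_{2k}^2\}.$$
These functions are positive. By Assumption 3 they are bounded, uniformly in $h$ and $w$. We claim that
$$\partial_hb_{22}=\frac{b_{12}+b_{21}-2b_{22}}{2(h-1)}, \tag{15}$$
$$w\,\partial_wb_{11}=b_{11}+h\,\partial_hb_{11}+\frac{(p_1-1)(b_{11}-b_{21})+(p_2-1)(b_{11}-b_{12})}{2(h-1)}. \tag{16}$$

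First let $\phi$ be smooth with compact support. Apply the rotation generator $Z_{11}\partial/\partial Z_{12}-Z_{12}\partial/\partial Z_{11}$ to $\phi(wq_1,wq_2)Z_{11}Z_{12}Z_{2k}^2$. The result has mean zero, which gives
$$b_{1k}-b_{2k}=2(h-1)w^2\,\mathbb E\{\partial_1\phi(wq_1,wq_2)\,Z_{11}^2Z_{12}^2Z_{2k}^2\}.$$
The analogous identity holds in the second block. The chain rule now gives (15). It also gives (16), since the coordinates $Z_{ji}$ with $i\ge2$ are exchangeable within each block.

For general $\phi$, put the derivatives on the normal density. Each term of (15) and (16) is then the integral of $g$ against a polynomial times that density. The identities follow by approximating $g$ in $L^1(e^{-\beta\|x\|^2}dx)$ for a small $\beta>0$.

*Step 4: integration.* Let
$$F_{ik}(h,L)=\int_1^{e^L}b_{ik}(h,w)\,\frac{dw}{w}.$$
These are the values of $T$ at coordinate vectors. By (14), the ratio of any two of them is at most $1+\delta'$.

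Integrate (15) and (16) against $dw/w$. The left side of (16) becomes $b_{11}(h,e^L)-b_{11}(h,1)$, which is at most $\partial_LF_{11}$. Since $h-1\ge h/2\ge\kappa/4$, we obtain
$$h\,\partial_h\log F_{22}\ge-2\delta',\qquad h\,\partial_h\log F_{11}\le-1+\frac{2p\delta'}{\kappa}+\partial_L\log F_{11}.$$
Subtract, and integrate against $dh/h$ over $[\kappa/2,\kappa]$. Since $|\log(F_{11}/F_{22})|\le\delta'$ at both ends,
$$-2\delta'\le\Big(-1+\frac{2p\delta'}{\kappa}+2\delta'\Big)\log2+\int_{\kappa/2}^{\kappa}\partial_L\log F_{11}\,\frac{dh}{h}.$$
Average this over $L\in[1,L_1]$. Because $b_{11}$ is bounded, $F_{11}$ grows at most linearly in $L$. The average of the last term therefore tends to zero as $L_1\to\infty$. Hence
$$1\le\delta'\,(2p/\kappa+2+2/\log2).$$
Since $\kappa\le p$, this gives $\delta\ge c\kappa/p$.

If $g$ is homogeneous of degree $-2$, then $M_{12}$ does not depend on the radial law. The argument then applies with $M_1,M_2$ evaluated at the normal law, which gives a normal example. ∎

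### Proof of Proposition 1

Take $X$ normal, and write $X_2=B^\top X_1+e$, where $B=\Sigma_1^{-1}\Sigma_{12}$ and $e$ is independent of $X_1$. Then $Q_{12}=P_1B$. The other block is handled in the same way.

For $M=\mathbb E(XX^\top/\|X_1\|^2)$, the same decomposition gives
$$M_1^{-1}M_{12}=B,\qquad M_2-M_{21}M_1^{-1}M_{12}=\mathbb E\|X_1\|^{-2}\operatorname{cov}(e).$$
By block inversion, $(M^{-1})_{12}$ is a positive multiple of $(\Sigma^{-1})_{12}$. For any $M\succ0$, the column and row spaces of $(M^{-1})_{12}$ are the ranges of $M_1^{-1}M_{12}$ and $M_2^{-1}M_{21}$. In rank one, these ranges are the leading directions. ∎

### Proof of Theorem 4

Constants here depend on $\Lambda$. Put $\eta=\tau^2\epsilon$. We may assume that $\eta/\gamma$ is small. Since $\tau^2\ge1/\Lambda$, this also makes $\log(p/\alpha)/n$ small.

*Step 1: entrywise error.* A difference of two observations is centered elliptical with scatter $\Sigma$, so we may compute with normal vectors. Write $X_1=\Sigma_1^{1/2}Z_1$, so that $\|X_1\|\ge\|Z_1\|$. A coordinate of $X_1$ has the form $a^\top Z_1$. Any coordinate of $X$ has the form $b^\top Z_1+e$, with $e$ centered and independent of $Z_1$. Then
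$$\mathbb E\frac{p_1^2(a^\top Z_1)^2(b^\top Z_1+e)^2}{\|Z_1\|^4}\le\|a\|^2\Big(3\|b\|^2+\frac{p_1}{p_1-2}\mathbb Ee^2\Big)\le3\Lambda^2,$$
and the same bound holds for the second block.

For $m$ i.i.d. variables of variance at most $v$, the median of $\lceil8\log(1/\alpha')\rceil$ block means has error at most $C\sqrt{v\log(1/\alpha')/m}$ with probability at least $1-\alpha'$ (Lugosi and Mendelson, 2019, Theorem 2). By a union bound, $\|\hat P-P\|_\infty\le\epsilon$ and $\|\hat Q-Q\|_\infty\le\epsilon$ with probability at least $1-\alpha$. We work on this event.

*Step 2: comparing $P$ with $\Delta$.* Apply (6) to $\Sigma_j$. Assumption 4 gives $e^{-\Lambda p_js/2}\le D(s)\le(1+s)^{-p_j/2}$. Hence $p_jc_{\Sigma_j}\ge1/\Lambda$ and $\mathbb Es\le17\Lambda/p_j$. Jensen's inequality, applied to each eigenvalue, gives
$$\Sigma_jP_j^{-1}=(p_jc_{\Sigma_j})^{-1}(I+E_j),\qquad 0\preceq E_j\preceq(\mathbb Es)\Sigma_j .$$
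Every entry of $E_j$ is thus at most $17\Lambda^2/p_j$ in absolute value. So the symmetric matrix $\Theta=\Delta P^{-1}$ has absolute row sums at most $18\Lambda^3$. Using also $\|X_j\|\ge\|Z_j\|$, we obtain
$$P\preceq\Delta\preceq18\Lambda^3P,\qquad |\operatorname{tr}(\Theta B)|\le18\Lambda^3N(B)\ \text{ for all }B. \tag{17}$$

*Step 3: the lifted estimate.* Let $w^*$ stack $w_1^*$ and $w_2^*$. By Proposition 1, $Qw^*=\rho_1Pw^*$. Note that $N(BW)\le\|B\|_\infty\|W\|_1$. With (17), this shows that $w^*w^{*\top}$ satisfies (4) at the grid point in $(\rho_1-\epsilon,\rho_1]$. Hence $\hat\varrho>\rho_1-\epsilon$.

By (4), $N\{(Q-\hat\varrho P)\hat W\}\le C\eta$. Proposition 1 gives $\Theta(Q-\hat\varrho P)=\Sigma-(1+\hat\varrho)\Delta$. By (17) and $\operatorname{tr}(\Delta\hat W)\le4\Lambda\tau^2$,
$$\operatorname{tr}[\{(1+\rho_1)\Delta-\Sigma\}\hat W]\le C\eta.$$
Put $V=\Delta^{1/2}\hat W\Delta^{1/2}$ and $y=\Delta^{1/2}w^*/\sqrt2$. Since $(1+\rho_1)I-R\succeq\gamma(I-yy^\top)$,
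$$\operatorname{tr}\{(I-yy^\top)V\}\le C\eta/\gamma. \tag{18}$$
By (4) and (17), $\operatorname{tr}V\ge c$. With (18), this gives $\|V\|\ge y^\top Vy\ge c'$.

*Step 4: extracting a vector.* For symmetric $B$,
$$\|\hat W^{1/2}B\hat W^{1/2}\|^2\le\operatorname{tr}(B\hat WB\hat W)\le\|B\|_\infty^2\|\hat W\|_1^2.$$
Taking $B=\hat P-P$ and using (17),
$$\hat w^\top\Delta\hat w\ge\hat w^\top P\hat w\ge\|V\|/(18\Lambda^3)-8\eta\ge c.$$
Since $\hat w\hat w^\top\preceq\hat W$, (18) gives $\|(I-yy^\top)\Delta^{1/2}\hat w\|^2\le C\eta/\gamma$. Thus $\Delta^{1/2}\hat w=\beta y+O(\sqrt{\eta/\gamma})$ with $|\beta|\ge c$. Each block of $y$ has norm $1/\sqrt2$, and so $\mathcal L^2(\hat w)\le C\eta/\gamma$. ∎
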